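# Bribery Resistance of Transparent Alerting Protocols Under Repeated Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

An alerting protocol pays $n$ staked nodes to tell a smart contract about an external event, while an adversary bribes them to keep quiet. Mouallem, Breidenbach, Eyal, and Juels showed that with a stake of $\lambda$ per node, one round of simultaneous moves makes suppression cost $\Theta(\lambda n^2)$, which is optimal. Their adversary has one attempt. We give her up to $m$ attempts against the same patient, risk-neutral nodes, who restore their stakes after each attempt. She can commit to her offers, but takes no deposits from the nodes. The resistance of the known constant-time protocols, measured in the worst equilibrium, then falls to $O(\lambda n+\lambda n^2/m)$.

We determine the optimal resistance among *transparent* protocols, which proceed in simultaneous rounds, publish each round's messages, and are funded by stakes alone. With $T$ rounds per attempt it is

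$$\Theta\!\left(\frac{\lambda n^2}{\log^{(T)}\min\{m,n\}}\right),$$

where $\log^{(T)}$ is the $T$-fold logarithm and the constants are absolute. Thus, for $m\ge n$, no transparent constant-round protocol has quadratic resistance, and $\log^* n-O(1)$ rounds are necessary and sufficient. The protocol that attains the bound saves slashed stake in a reserve and offers jackpots that grow exponentially from round to round.

## 1 Introduction

Oracle networks and other blockchain services rely on outside parties to raise an *alert* when something goes wrong. Someone who profits from the fault may pay those parties to stay silent. Mouallem et al. [1] formalized this *alerting problem*, building on a Chainlink proposal [2]. If the stakes of silent nodes go to the nodes that alert, then each node can win almost all of the stake by breaking the silence. Buying all $n$ nodes therefore costs $\lambda n(n-1)$, although they lock only $\lambda n$. Two protocols in [1] achieve this in constant time.

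That guarantee concerns one alerting period. A deployed service may well resume after an alert, with the same nodes, and the adversary can then try again. We ask how much of the quadratic guarantee survives. Previous work (§2) shows that repetition and private recommendations help cartels, but does not determine the best defense that bounded stakes allow.

We extend the model (§3) to *campaigns* of up to $m$ periods. The adversary commits to a strategy, talks privately with the nodes, and pays nonnegative bribes. The nodes are fixed, risk neutral, and do not discount. As in [1], a guarantee must hold in every equilibrium.

We start with an example (§4) that breaks the constant-time protocols of [1]. The adversary hides one real attempt among many *decoys*, in which she tells half of the nodes to alert. A node that is told to be silent cannot tell which case it faces. It can defect only once, because defection ends the campaign. A single payment of $4\lambda$ per node then suppresses an alert with probability tending to one as $m/n$ grows.

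A protocol could respond by burning stake, saving it for later rewards, or treating nodes according to their records. We prove an upper bound (§5) that covers all such rules for transparent $T$-round protocols. Writing $M=\min\{m,n\}$, the resistance is $O(\lambda n^2/\log^{(T)}M)$. The adversary releases nodes at random to collect the protocol's rewards. A protocol can make a silent round unlikely only by paying many released nodes, which it cannot afford to do often. Rounds that are rarely reached can afford more, so each round saves one logarithm.

We then present the *jackpot alerting game* (§6), which matches the bound for all $T$ and $m$. The last round offers a jackpot proportional to a reserve of slashed stake. Each earlier round offers the logarithm of the next round's jackpot. We give a randomized rule for choosing when to defect, and show that on every successful execution either this rule earns a large reward or much stake has been burned.

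The game can be realized in the lockstep network model of [1] (§7). We also show that transparency is essential to the upper bound: a trusted party that hides messages forever can evade it. Table 1 compares the mechanisms.

| Mechanism | Rounds | Resistance against $m$ periods | When $m\ge n$ |
|---|---|---|---|
| Lockstep and trusted-hardware protocols [1] | $1$ | $O(\lambda n+\lambda n^2/m)$ | $O(\lambda n)$ |
| Any transparent protocol | $T$ | $O(\lambda n^2/\log^{(T)}M)$ | $O(\lambda n^2/\log^{(T)}n)$ |
| Jackpot | $1$ | $\Theta(\lambda n^2/\log M)$ | $\Theta(\lambda n^2/\log n)$ |
| Jackpot | $T$ | $\Theta(\lambda n^2/\log^{(T)}M)$ | $\Theta(\lambda n^2/\log^{(T)}n)$ |
| Jackpot | $\log^*n$ | $\Theta(\lambda n^2)$ | $\Theta(\lambda n^2)$ |

*Table 1: Resistance to repeated attacks, with $M=\min\{m,n\}$.*

Our contributions are: (1) a repeated attack of linear cost on the constant-time protocols of [1]; (2) an upper bound for every transparent protocol; and (3) a protocol that attains this bound up to an absolute constant, for every number of rounds and attempts.

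## 2 Related Work

The closest work is [1], whose single-period bounds we do not contradict. It also analyzes a sequential protocol from [2] that takes $n$ rounds. Tas and Boneh [3] study bribery of data availability committees, including repeated queries and repeated play as a way to enforce bribes. Their contracts pay nodes no rewards, and the required bribe is linear in the committee size. Kelkar et al. [4] study whistleblowing when colluders post deposits that punish defection. Our attacks need no such deposits.

The ingredients of the decoy attack come from economics. Deferred pay that is forfeited upon misconduct goes back to Becker and Stigler [5]. Abreu, Milgrom, and Pearce [6] observed that one punishment can deter deviations in many periods. Ortner, Sugaya, and Wolitzky [7] show that a mediator's random private recommendations help a bidding ring when all bids are disclosed, but not when only the winner is.

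Our protocol borrows two devices from TrueBit [8]: a jackpot fund, and rewards that fall exponentially with the number of claimants. The randomized stopping rule in our analysis is in the spirit of online search and one-way trading [9]. To our knowledge, the escalation across rounds and the tight iterated-logarithm bounds are new.

## 3 Model

We describe the protocols we consider (§3.1), and then the adversary and the security goal (§3.2).

### 3.1 Participants and Communication

There are $n$ *nodes*, a smart contract, and an *adversary*. The contract can verify an alert but cannot observe external events itself. We count only the alerting *periods* in which an alert is needed. In other periods no money moves and the contract's state does not change. The same nodes take part in every period, and a slashed node restores its stake. As in the main analysis of [1], the operator contributes no funds.

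**Definition 1 (Transparent protocol).** A *transparent $T$-round protocol* with stake $\lambda>0$ satisfies the following.

1. A period has $T$ rounds. In each round, the nodes simultaneously choose messages from finite sets that contain $\mathsf{NoAlert}$. All messages are then published, and the contract may toss finitely many public coins.
2. If every message in a period is $\mathsf{NoAlert}$, no alert is raised.
3. Each node $i$ deposits $\lambda$ at the start of a period and receives a *payout* $y_i\ge0$ at its end. The payouts of the first $j$ periods total at most $j\lambda n$, for every $j$.

Message sets and payouts may depend on the entire public history. The contract may burn money or carry it over to later periods. A node that sends $\mathsf{NoAlert}$ is *silent*.

The simultaneous alerting game of [1] is a transparent protocol with $T=1$. If $k\ge1$ nodes alert, each of them gains $\lambda(n-k)/k$ and each other node loses $\lambda$. If none alerts, all deposits are returned.

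### 3.2 Campaigns and Bribery Resistance

The adversary causes the events that call for an alert. She *succeeds* when a period ends without one, and then the interaction stops. As in [1], failure carries no separate penalty for her.

An *$m$-period campaign* is a strategy for the adversary that runs at most $m$ periods. She commits to it, and the nodes know the strategy but not her private coins. Before each round, all parties may exchange private messages. She pays each node a nonnegative bribe that may depend on everything she has seen. Nodes make no payments to her or to one another.

A node's utility is its expected total of payouts and bribes, minus its deposits. An *attack* is a campaign together with a Nash equilibrium of the game it induces among the nodes. We write $C$ for its expected total bribe and $Q$ for its success probability.

**Definition 2 (Bribery resistance).** A protocol is *$\sigma$-resistant against $m$ periods* if every $m$-period attack satisfies $C\ge\sigma Q$. Its *resistance* is the largest such $\sigma$.

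An adversary who gains at most $\sigma$ from success thus makes no profit. This is the form of guarantee proved in [1, Claim 4] for one period, with $\sigma=\lambda n(n-1)$.

**Notation.** Let $\log z=\max\{1,\ln z\}$, and let $\log^*n$ be the least $T\ge1$ with $\log^{(T)}n=1$. The proofs use a smooth version of the logarithm:

$$f(z)=2+\ln z,\qquad M=\min\{m,n\},\qquad L=f^{(T)}(4M).$$

Since $f$ maps $[3,\infty)$ into itself, $L\ge3$. For $1\le u\le z\le5u$ we have $\log u\le f(z)\le\log u+4$. Induction on $T$ gives

$$\log^{(T)}M\le L\le\log^{(T)}M+4. \tag{1}$$

## 4 Decoy Campaign Example

We first attack the simultaneous alerting game, which both the Lockstep protocol and the trusted-hardware protocol of [1] implement.

**Proposition 1 (Decoy campaign).** *Let $n\ge4$, and let $h\ge1$ be an integer. The simultaneous alerting game admits an $m$-period attack with*

$$C=2\lambda n+\frac{2\lambda n^2}{h},\qquad Q=1-\left(1-\frac1h\right)^{\lfloor m/2\rfloor}.$$

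*Proof.* The adversary runs up to $\lfloor m/2\rfloor$ independent *blocks*, giving each node its instructions privately.

- With probability $1/h$ the block is real. She tells every node to be silent for one period.
- Otherwise the block is a decoy of two periods. She picks a uniformly random set of $\lfloor n/2\rfloor$ nodes. These nodes alert in the first period, and the remaining nodes alert in the second.

If anyone disobeys, she stops and pays nothing. Otherwise she pays each node $\beta=2\lambda+2\lambda n/h$ when the campaign ends.

Suppose all other nodes obey. From any point on, obedience is worth at least $\beta-\lambda$ to a node. It is slashed at most once in the current block. Later blocks give it zero in expectation, because the game is zero-sum and the campaign is symmetric.

Disobedience yields only the current period's payoff. There are three cases.

1. **The node is told to alert.** Another node alerts as well, so silence yields $-\lambda$.
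2. **It is told to be silent in the second period of a block.** At least $\lfloor n/2\rfloor$ others alert, so alerting yields less than $\lambda$.
3. **It is told to be silent in the first period.** In a decoy this happens with probability at least $1/2$. The block is therefore real with conditional probability at most $2/h$, and alerting yields at most $(2/h)\lambda(n-1)+\lambda$.

Each value is less than $\beta-\lambda$, so obedience is an equilibrium. The attack succeeds exactly when some block is real. ∎

Taking $h=\lfloor m/2\rfloor$ for $m\ge2$ shows that the resistance is $O(\lambda n+\lambda n^2/m)$. Taking $h=n$ gives a total bribe of $4\lambda n$. For even $n$, the two periods of a decoy cancel exactly, so no node is ever behind by more than $\lambda$.

## 5 Maximum Bribery Resistance

We now bound what any transparent protocol can achieve.

**Theorem 1 (Maximum resistance).** *For all $n,m,T\ge1$, every transparent $T$-round protocol admits an $m$-period attack with*

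$$Q\ge\frac12\qquad\text{and}\qquad C\le\frac{32\,\lambda n^2}{L}\,Q.$$

If $L<8$, the adversary runs one period and pays every node $\lambda n$ if all are silent throughout. No payout in that period exceeds $\lambda n$, so silence is an equilibrium. Then $Q=1$ and $C=\lambda n^2$, as required.

For the rest of this section, assume $L\ge8$ and set $\beta=8\lambda n/L$. We choose the nodes' behavior in one round (§5.1), assemble the campaign (§5.2), and analyze it (§5.3).

### 5.1 A Single Round

The adversary *releases* a node, letting it act in its own interest, only if doing so is worth at least $\beta$ to that node.

**Lemma 1 (Release probabilities).** *Let $V_1,\dots,V_n$ be real functions on the message profiles of a round. There are probabilities $p_i\in[0,1/2]$ and message distributions $\mu_i$ with the following property. Suppose each node $j$ is independently released with probability $p_j$, in which case it draws its message from $\mu_j$, and is otherwise silent. Let*

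$$v_i=\max_{a_i}\mathbb E[V_i(a_i,a_{-i})].$$

1. *If $p_i>0$, then $v_i\ge\beta$, and every message in the support of $\mu_i$ attains $v_i$.*
2. *If $p_i<1/2$, then $v_i\le\beta$.*

*Proof.* Consider an auxiliary finite game in which each player either stays out or enters with a message $a_i$.

A player who stays out receives $\beta$, and its realized message is $\mathsf{NoAlert}$. For a player who enters, an independent fair coin decides whether its realized message is $a_i$ or $\mathsf{NoAlert}$. Regardless of its own coin, it receives the expectation of $V_i(a_i,a_{-i})$ over the others' realized messages.

Take a mixed Nash equilibrium, which exists in every finite game [10]. Let $p_i$ be half the probability that $i$ enters, and let $\mu_i$ be the distribution of its chosen message given entry. If $p_i>0$, entering with any message in the support of $\mu_i$ is a best response, which gives (1). If $p_i<1/2$, staying out is a best response, which gives (2). ∎

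### 5.2 Campaign Description

The adversary runs periods until she succeeds or has run $M$ of them. Let $N$ be the number she runs.

At the start of each period, she considers that period alone as a finite game with payoffs $y_i$. She fixes a subgame-perfect equilibrium $\tau$ of this game in which nodes randomize independently given the public history. One exists by backward induction and Nash's theorem. The first round of the period is *live*.

**Live rounds.** Let $V_i(a)$ be node $i$'s expected payout if the messages of this round are $a$ and $\tau$ is played afterwards. The adversary samples releases and messages according to Lemma 1. She privately tells each node whether it is released and what to send. She credits each unreleased node with a *bonus* of $\max\{v_i-\beta,0\}$. The next round is live if nobody was released and nobody disobeyed, and she announces whether this is so.

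**Other rounds.** She samples each node's message from $\tau$ and recommends it privately.

**Bribes.** If anyone disobeys, she finishes the period, stops, and pays nothing. Transparency lets her detect this. Otherwise, at the end of the campaign she pays each node $\beta+\lambda N$ plus its bonuses.

### 5.3 Equilibrium and Cost

**Lemma 2.** *Obedience is a Nash equilibrium.*

*Proof.* Suppose the others obey, and condition on what node $i$ knows when it first considers disobeying. Disobedience leaves it only the current period's payout. Obedience gives it that period's payout and, in addition, at least $\beta$ plus the bonuses credited so far. Indeed, later deposits are reimbursed and later payouts are nonnegative.

After a deviation the others play $\tau$, so by subgame perfection node $i$ can do no better than to play $\tau$ in the remaining rounds. There are three cases.

1. **The round is live and $i$ is not released.** Disobedience yields at most $v_i$, which is at most $\beta$ plus this round's bonus.
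2. **The round is live and $i$ is released.** Obedience already yields the best possible expected payout $v_i$.
3. **The round is not live.** The recommendation is in the support of $\tau$, so it maximizes the expected payout.

In no case does disobedience help. ∎

Fix the history at the start of a period, and let $A$ be the conditional expectation of that period's total payout. Call the period *lean* if $A\le2\lambda n$.

**Lemma 3.** *The expected total bonus credited in a period is at most $A$. A lean period succeeds with probability at least $L/(4M)$.*

*Proof.* Let $\rho_t$ be the probability that round $t$ is live. Let $\rho_{T+1}$ be the probability that nobody is released in any round, in which case the period succeeds. We write $\mathbb E_t$ for expectation conditional on round $t$ being live, and $p_i,v_i$ for the values in that round.

A released node has expected payout $v_i$, and releases occur in at most one round of the period. Since payouts are nonnegative,

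$$A\ge\sum_{t=1}^T\rho_t\,\mathbb E_t\Big[\sum_i p_iv_i\Big]. \tag{2}$$

A bonus is positive only if $v_i>\beta$, and then $p_i=1/2$. So node $i$'s expected bonus in a live round is at most $p_iv_i$. The first statement follows from (2).

Now let the period be lean, and put $\kappa_t=\mathbb E_t[\sum_ip_i]$. Since $p_iv_i\ge p_i\beta$, inequality (2) gives $\beta\rho_t\kappa_t\le2\lambda n$. That is,

$$\kappa_t\le\frac{L}{4\rho_t}.$$

We have $1-p\ge4^{-p}$ on $[0,1/2]$, so Jensen's inequality gives

$$\rho_{t+1}=\rho_t\,\mathbb E_t\Big[\prod_i(1-p_i)\Big]\ge\rho_t\,4^{-\kappa_t}.$$

Let $u_t=L/\rho_t$, so that $u_1=L$ and every $u_t\ge8$. Then

$$u_{t+1}\le u_t\,4^{u_t/4}\le e^{u_t-2}=f^{-1}(u_t),$$

where the second inequality holds for all $u_t\ge8$. Applying this $T$ times gives $u_{T+1}\le4M$. Hence $\rho_{T+1}\ge L/(4M)$. ∎

*Proof of Theorem 1.* The payouts of the campaign total at most $\lambda nN$. Therefore the sum of $A$ over the periods that are run has expectation at most $\lambda n\,\mathbb E[N]$. A period that is not lean contributes more than $2\lambda n$ to this sum. The expected number of lean periods is thus at least $\mathbb E[N]/2$.

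Successes in different periods are disjoint events, so Lemma 3 yields

$$Q\ge\frac{L}{8M}\,\mathbb E[N]. \tag{3}$$

A failed campaign lasts $M$ periods, so $\mathbb E[N]\ge(1-Q)M$. With $L\ge8$, inequality (3) gives $Q\ge1-Q$, and hence $Q\ge1/2$.

The reimbursements and the bonuses each cost at most $\lambda n\,\mathbb E[N]$. Using (3), $M\le n$, and $Q\ge1/2$,

$$C\le n\beta+2\lambda n\,\mathbb E[N]\le\frac{8\lambda n^2}{L}+\frac{16\lambda n^2}{L}Q\le\frac{32\lambda n^2}{L}Q. \qquad∎$$

**Note 1 (Scope of the attack).** Suppose each failed period also costs the adversary $\lambda n$, paid to an outside party. By (3), the constant 32 then becomes at most 40. Our attacks are equilibria, but need not be the only ones. The general attack also requires solving finite games, so we do not claim that it is efficient for every protocol. The attack of §4 is efficient.

## 6 Jackpot Alerting Game

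To match Theorem 1, a protocol should make decoys costly and should use them to raise the reward for exposing a real attempt. It must also stop the bribed nodes from cheaply withdrawing the money it has saved. We define such a game (§6.1), describe a deviation available to every node (§6.2), and use it to bound the cost of every attack (§6.3).

### 6.1 Game Definition

The contract keeps a *reserve* of $\frac{\lambda n}{4}(Z-4)$ tokens, where initially $Z=4$. At the start of a period it sets the *jackpots*

$$P_T=Z,\qquad P_{t-1}=f(P_t)\quad(t=T,\dots,1).$$

The value $P_0$ is used only in the analysis.

In each round, every node chooses $\mathsf{Alert}$ or $\mathsf{NoAlert}$. If nobody alerts in any round, all deposits are returned. Otherwise, let $t$ be the first round with an alert, and let $k$ be the number of nodes that alert in it. The alert is raised and the period ends as follows.

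- The other $n-k$ nodes are slashed by $\lambda$ each. Half of this amount is burned and half enters the reserve.
- Each alerter gets back its deposit and receives from the reserve a *reward* of

$$\frac{\lambda(n-k)}{4}\,e^{-k}P_t. \tag{4}$$

Writing $x=1-k/n$ for the silent fraction, the new state is

$$Z'=Z+x\,(2-ke^{-k}P_t). \tag{5}$$

The prescribed behavior is to alert in the first round. A node that does so guarantees the alert and is never slashed. Without bribes, this behavior is an equilibrium in which no money moves. The rules do not depend on $m$.

**Theorem 2 (Resistance of the jackpot game).** *For all $n\ge30$ and $m,T\ge1$, the $T$-round jackpot game is a transparent protocol, and every $m$-period attack on it satisfies*

$$C\ge\frac{\lambda n^2}{1540\,L}\,Q.$$

The proof uses a potential $F=f^{(T)}$, so that $F(Z)=P_0$, and *weights*

$$w_t=\frac1{P_tP_{t+1}\cdots P_T}\quad(1\le t\le T),\qquad w_{T+1}=1.$$

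**Lemma 4 (Basic properties).** *Let $Z\ge4$.*

1. *We have $3\le P_t\le Z$ for all $t$, and $\sum_{t=1}^Tw_t\le3/(2Z)$.*
2. *We have $Z'\ge4$ and $(1-1/e)Z\le Z'\le\frac32Z$.*
3. *For every $\xi$ between $Z$ and $Z'$, we have $w_1/2\le F'(\xi)\le2w_1$.*

*Proof.* (1) The function $f$ is increasing, $f(3)\ge3$, and $f(Z)\le Z$ for $Z\ge4$. So $f$ maps $[3,Z]$ into itself. Consequently $w_t\le3^{-(T-t)}/Z$, and we sum the geometric series.

(2) Since $ke^{-k}\le1/e$ and $P_t\le Z$, equation (5) gives $Z'\ge Z+x(2-Z/e)\ge(1-1/e)Z$. It also gives

$$Z'-4\ge(Z-4)(1-x/e)+x(2-4/e)\ge0.$$

Finally, $Z'\le Z+2\le\frac32Z$.

(3) As $f'(z)=1/z$, the chain rule gives $F'(Z)=w_1$ and $\frac{d}{dZ}\ln P_t=w_t$. Hence, on $[4,\infty)$,

$$0\le-\frac{d}{dZ}\ln F'(Z)=\sum_{t=1}^Tw_t\le\frac3{2Z}.$$

Integrating and using part (2), the ratio $F'(\xi)/w_1$ lies between $(3/2)^{-3/2}>1/2$ and $(1-1/e)^{-3/2}<2$. ∎

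By part (2), the reserve never becomes negative. So the game satisfies Definition 1, and the rewards total at most half of the slashed stake.

### 6.2 Threshold Deviations

Fix an attack, and put $W=24L$. Node $i$'s *threshold deviation* is the following strategy.

1. Privately draw $\theta$ uniformly from $(0,W]$, and set a *counter* to zero.
2. Run the equilibrium strategy. Whenever it prescribes silence in round $t$ of a period, add that period's weight $w_t$ to the counter.
3. The first time such an addition brings the counter to $\theta$ or above, alert instead. In all later periods, alert in the first round.

Couple this deviation with the equilibrium execution by using the same coins. Because moves are simultaneous, the two agree up to and including the other nodes' messages in the round where $i$ defects. The reward that $i$ earns in that round is therefore determined by $\theta$ and the equilibrium execution.

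Let $\Pi_i$ be the average of this reward over $\theta$, counting zero if the threshold is never reached. Let $\Lambda_i$ be the stake that $i$ loses in the equilibrium execution. Put $\Pi=\sum_i\Pi_i$ and $\Lambda=\sum_i\Lambda_i$. From now on, all quantities, including the counters, refer to the equilibrium execution.

**Lemma 5 (Cost of deterrence).** *We have $\mathbb E[\Lambda]\le2C$ and $\mathbb E[\Pi]\le2C$.*

*Proof.* Let $U_i$ be node $i$'s equilibrium utility, and let $R\le\Lambda/2$ be the total of all rewards. Then

$$\sum_iU_i=C+\mathbb E[R]-\mathbb E[\Lambda].$$

Always alerting in the first round yields at least zero, so $U_i\ge0$. Hence

$$C\ge\mathbb E[\Lambda]-\mathbb E[R]\ge\mathbb E[\Lambda]/2\ge\mathbb E[R].$$

Under the threshold deviation, node $i$ loses at most $\Lambda_i$ before defecting and nothing afterwards. Bribes and other rewards are nonnegative, so $U_i\ge\mathbb E[\Pi_i]-\mathbb E[\Lambda_i]$. Summing gives $\mathbb E[\Pi]\le C+\mathbb E[R]\le2C$. ∎

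### 6.3 Equilibrium Analysis

It remains to show that success forces $\Pi$ or $\Lambda$ to be large. The danger is that the adversary uses up the nodes' counters in rounds where defection pays little. We show that she cannot do so without also creating rounds where it pays well.

For a round $t$ that is played and has $k\ge0$ alerters, define its *score*

$$s=\begin{cases}w_tP_te^{-k},&k\le n/4,\\0,&k>n/4.\end{cases}$$

A round $t$ in which everyone is silent has score $w_{t+1}$. In particular, the last round of a successful period has score 1.

**Lemma 6 (One period).** *Let $n\ge30$. Consider a period that starts with $Z\le4M$ and ends with an alert, and let $S$ be the total score of its rounds. During this period, the average of the $n$ counters grows by at most*

$$2\big(F(Z')-F(Z)\big)+4LS.$$

*Proof.* Suppose the period ends in round $t$, with $k$ alerters, silent fraction $x$, and score $s$. We first show that

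$$w_1\,(ke^{-k}P_t-1)\le Ls. \tag{6}$$

1. **$k>n/4$.** Since $P_t\le4n$ and $n\ge30$, we have $ke^{-k}P_t\le n^2e^{-n/4}\le1$. The left side of (6) is nonpositive.

2. **$k\le n/4$.** Using $P_t=e^{P_{t-1}-2}$ and $ue^{-u}\le1$ for all real $u$,

$$ke^{-k}P_t=P_{t-1}P_te^{-k}+(k-P_{t-1})\,e^{-(k-P_{t-1})}e^{-2}\le P_{t-1}P_te^{-k}+1.$$

   It thus suffices to check that $w_1P_{t-1}\le Lw_t$. For $t=1$, this holds because $P_0=F(Z)\le L$. For $t\ge2$, we have $w_1P_{t-1}\le w_{t-1}P_{t-1}=w_t$.

By (5) and (6),

$$w_1(Z'-Z)=w_1x-x\,w_1(ke^{-k}P_t-1)\ge w_1x-Ls.$$

By the mean value theorem and Lemma 4(3), $F(Z')-F(Z)=\gamma\,w_1(Z'-Z)$ for some $\gamma\in[1/2,2]$. Hence $F(Z')-F(Z)\ge w_1x/2-2Ls$, that is,

$$w_1x\le2\big(F(Z')-F(Z)\big)+4Ls. \tag{7}$$

If $t=1$, the average counter grows by exactly $w_1x$. If $t\ge2$, it grows by at most $w_1+\dots+w_t$. In that case the silent rounds $1,\dots,t-1$ have scores $w_2,\dots,w_t$, which sum to $S-s$, and $w_1\le w_2$.

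In both cases the growth is at most $w_1x+2(S-s)$. The lemma follows from (7) and $2\le4L$. ∎

**Lemma 7 (Successful executions).** *Let $n\ge30$. Every successful execution of at most $m$ periods satisfies*

$$\Lambda\ge\lambda n^2\qquad\text{or}\qquad\Pi\ge\frac{\lambda n^2}{768\,L}.$$

*Proof.* First suppose that some period starts with $Z>4M$. A period increases $Z$ by at most 2, so $Z\le4+2(m-1)\le4m$. Thus $M=n$, and the reserve exceeds $\lambda n(n-1)$. The reserve is at most $\Lambda/2$, so $\Lambda\ge\lambda n^2$.

Now suppose that every period starts with $Z\le4M$. Let $r$ be the first round of the execution at which the cumulative score reaches 1. It exists because the execution succeeds.

All periods before the one containing $r$ end with an alert, and their total score is less than 1. Sum Lemma 6 over them. The potential telescopes, starting from $F(4)\ge3$ and ending at a value of at most $L$. The period containing $r$ adds at most $3/8$ to each counter, by Lemma 4(1). After round $r$, the average counter is therefore at most

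$$2(L-3)+4L+\tfrac38\le6L.$$

Call a node *available* if its counter after round $r$ is at most $W=24L$. At least $3n/4$ nodes are available.

Consider a round, no later than $r$, whose score $s$ is positive. Let it be round $t$ of its period, with $k\le n/4$ alerters. At least $n/2$ nodes are both available and silent in it. The threshold deviation of each such node defects in this round with probability exactly $w_t/W$. By (4) and $n-k-1\ge0.7n$, the node then earns

$$\frac{\lambda(n-k-1)}4\,e^{-k-1}P_t\ge\frac{\lambda n}{16}\,P_te^{-k}.$$

So this round contributes at least $\frac n2\cdot\frac{\lambda n}{16W}\,s$ to $\Pi$. The scores through round $r$ total at least 1, which gives

$$\Pi\ge\frac{\lambda n^2}{32W}=\frac{\lambda n^2}{768L}. \qquad∎$$

*Proof of Theorem 2.* By Lemma 7, Markov's inequality, and Lemma 5,

$$Q\le\frac{\mathbb E[\Lambda]+768L\,\mathbb E[\Pi]}{\lambda n^2}\le\frac{(2+1536L)\,C}{\lambda n^2}\le\frac{1540L\,C}{\lambda n^2}. \qquad∎$$

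**Corollary 1 (Optimal resistance).** *For $n\ge30$ and $m,T\ge1$, the optimal resistance of transparent $T$-round protocols against $m$ periods is*

$$\Theta\!\left(\frac{\lambda n^2}{\log^{(T)}\min\{m,n\}}\right),$$

*with absolute constants. For $m\ge n$, such protocols can achieve resistance $\Omega(\lambda n^2)$ if and only if $T\ge\log^*n-O(1)$.*

*Proof.* Combine Theorems 1 and 2 with (1). The quantity $\log^{(T)}n$ is bounded exactly when $\log^*n-T$ is bounded above. ∎

**Note 2 (Approximate equilibria).** Only Lemma 5 uses rationality, and it considers two simple deviations per node. If each node ignores gains of up to $\varepsilon$, that lemma and Theorem 2 hold with $C+n\varepsilon$ in place of $C$.

## 7 Realizing the Jackpot Game

In the lockstep model of [1], a transaction reaches the chain after exactly $\Delta_{\sf write}$ steps, and nodes cannot react to transactions sent in the same step. One run of the Lockstep protocol then provides one simultaneous round [1, §7.2].

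To realize the jackpot game, the contract performs up to $T$ such runs, stops at the first valid alert, and settles by (4). Beyond the stakes, it carries only $Z$ between periods. A period takes $O(T\Delta_{\sf write})$ steps and at most $n$ alert transactions. It takes one round if any node follows the protocol, and no transactions if no alert is needed.

We do not claim that the trusted-hardware protocol of [1] can be substituted unchanged. There, a node may withhold its opening after seeing other openings, and so change $k$ after the fact. A commit-reveal realization of our game would need a way to force openings.

Finally, Theorem 1 fails if messages can be hidden permanently. This parallels the role of disclosure in [7]. Consider the following two-round protocol.

- An alert in the first round ends the period with no transfers.
- In the second round, messages go to a trusted party. It orders the nodes at random and announces only the first alerter, if there is one. All other nodes are then slashed. The announced node receives half of the slashed stake, and the rest is burned.

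**Proposition 2 (Permanent secrecy).** *Suppose that nothing else about second-round messages can ever be observed or proved. Then this protocol is $\lambda n(n-1)/4$-resistant against any number of periods.*

*Proof.* Let node $i$ run its equilibrium strategy, except that it secretly alerts in every second round. Couple the two executions, including the random orders. All other parties see the same history until $i$ is first announced in a round where its equilibrium strategy was silent. It then earns $\lambda(n-1)/2$, and afterwards always alerts in the first round.

If the equilibrium execution succeeds, this happens no later than the final period. Let $\Pi_i$ denote the reward from this deviation. Then $\mathbb E[\Pi]\ge Q\lambda n(n-1)/2$. The proof of Lemma 5 applies unchanged and gives $\mathbb E[\Pi]\le2C$. ∎

## 8 Conclusion

Simultaneous moves give quadratic bribery resistance for one attempt, but do not preserve it when the adversary can return to the same patient nodes. Among transparent protocols, the unavoidable loss with $T$ rounds and $m$ attempts is a factor of $\Theta(\log^{(T)}\min\{m,n\})$. The jackpot game loses no more than this, and with $\log^*n$ rounds it has quadratic resistance against campaigns of any length.

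Our constants are far apart, so the results establish the asymptotic tradeoff and do not yet give useful numerical guarantees for small committees. Sharp constants, discounting, and nodes that can leave between periods remain open.

## References

[1] M. Mouallem, L. Breidenbach, I. Eyal, and A. Juels. Resilient Alerting Protocols for Blockchains. ACM CCS, 2026. arXiv:2602.10892.

[2] L. Breidenbach et al. Chainlink 2.0: Next Steps in the Evolution of Decentralized Oracle Networks. Whitepaper, 2021.

[3] E. N. Tas and D. Boneh. Cryptoeconomic Security for Data Availability Committees. Financial Cryptography, 2023. arXiv:2208.02999.

[4] M. Kelkar, A. Ganesh, A. Partap, J. Bonneau, and S. M. Weinberg. Breaking Omertà: On Threshold Cryptography, Smart Collusion, and Whistleblowing. ACM CCS, 2025. IACR ePrint 2025/1582.

[5] G. S. Becker and G. J. Stigler. Law Enforcement, Malfeasance, and Compensation of Enforcers. *Journal of Legal Studies*, 1974.

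[6] D. Abreu, P. Milgrom, and D. Pearce. Information and Timing in Repeated Partnerships. *Econometrica*, 1991.

[7] J. Ortner, T. Sugaya, and A. Wolitzky. Mediated Collusion. *Journal of Political Economy*, 2024.

[8] J. Teutsch and C. Reitwießner. A Scalable Verification Solution for Blockchains. 2017. arXiv:1908.04756.

[9] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal Search and One-Way Trading Online Algorithms. *Algorithmica*, 2001.

[10] J. Nash. Non-Cooperative Games. *Annals of Mathematics*, 1951.
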